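\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,geometry,mathpazo}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill $\square$\par\vspace{5pt}}
\newcommand{\property}[2]{\par\vspace{5pt}\noindent\textbf{#1:} #2\par\vspace{5pt}}
\newcommand{\claim}[1]{\par\vspace{5pt}\noindent\textbf{\boldmath #1}}

\begin{document}

\title{Variable population manipulations in exchange economies: general impossibilities and two characterizations of the Walrasian rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when Thomson's four variable population manipulations can be prevented in exchange economies with at least two commodities. Endowments are arbitrary strictly positive bundles, and preferences are drawn from a domain of smooth, strictly convex preferences. On no such domain is there a \emph{withdrawal-proof} rule, even if nothing else is required. Now suppose that the domain contains a homothetic preference (with interior demands) and that rules must meet the \emph{endowments lower bound}. An \emph{endowments-merging-proof} rule exists if and only if the domain contains no other preference. An \emph{efficient}, \emph{own-endowment continuous}, and \emph{pre-delivery-proof} rule exists if and only if each economy has a unique Walrasian allocation. In both cases the rule must be Walrasian. Finally, if all preferences in the domain are homothetic, an \emph{efficient} and \emph{endowments-splitting-proof} rule meeting the bound exists if and only if the domain is a singleton.

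\vspace{5pt}
\noindent \emph{Journal of Economic Literature} Classification Numbers: D51, D71, D82
\end{abstract}

\section{Introduction}

A reallocation rule specifies, for each group of agents with given preferences and endowments, what each of them finally consumes. If the group can vary, agents may profit from changing who shows up. \citet{Thomson14} identified four ways of doing so:

\begin{enumerate}[(i)]
\item \emph{Withdrawal.} An agent stays out, and later pools her endowment with the assignment of a participant.
\item \emph{Merging.} An agent hands her endowment to a participant and leaves. The two later share that participant's assignment.
\item \emph{Splitting.} An agent gives part of her endowment to a guest and collects both assignments.
\item \emph{Pre-delivery.} An agent carries out in advance the net trade that the rule intends for another agent, who then leaves.
\end{enumerate}

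In the classical exchange model, these manipulations have been examined one rule at a time. The Walrasian rule is vulnerable to the first three, though not to the fourth \citep{Thomson14}. Constrained dictatorial rules are vulnerable to all four \citep{Thomson24}. On the other hand, \citet{Bonifacio22} obtains positive results for the first three when there is one commodity and preferences are single-peaked, and contrasts them with Thomson's examples. This leaves open whether, with several commodities, the difficulty lies with the rules that have been tried or with the model. \citet{Thomson24} raises the corresponding problem: to find the circumstances in which immune rules exist, or to prove general impossibility theorems.

We do both. Fix at least two commodities and a domain $\mathcal D$ of smooth, strictly convex preferences, and let endowments be arbitrary strictly positive bundles. We impose no richness condition on $\mathcal D$, which may have just one or two elements. Nor do we impose any symmetry across agents. By a homothetic preference we always mean one with interior demands, such as a Cobb--Douglas or CES preference.

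Our first result is that, whatever $\mathcal D$ is, \emph{no rule is withdrawal-proof} (Theorem \ref{th:w}). No other axiom is involved. In particular, it does not help to give up \emph{efficiency} or the \emph{endowments lower bound} (nobody ends up worse off than at her endowment), or to assume that all agents have the same preference.

Merging and splitting are tied to the existence of a representative consumer. If $\mathcal D$ contains a homothetic preference, an \emph{endowments-merging-proof} rule meeting the \emph{endowments lower bound} exists exactly when $\mathcal D$ contains nothing else, and the Walrasian rule is then the only one (Theorem \ref{th:m}). If $\mathcal D$ consists of homothetic preferences, an \emph{efficient} and \emph{endowments-splitting-proof} rule meeting the bound exists exactly when $\mathcal D$ is a singleton (Theorem \ref{th:s}). So any two distinct homothetic preferences produce both impossibilities.

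Pre-delivery is tied to uniqueness of equilibrium. If $\mathcal D$ contains a homothetic preference, an \emph{efficient}, \emph{own-endowment continuous}, and \emph{pre-delivery-proof} rule meeting the bound exists exactly when each economy has a unique Walrasian allocation, and it must then select that allocation (Theorem \ref{th:p}). This is a converse to Thomson's positive result. It characterizes the Walrasian rule on, for instance, the Cobb--Douglas domain.

The closest general impossibilities that we know of concern other models. \citet{Bonifacio22} proves that, with single-peaked preferences, \emph{pre-delivery-proofness} is incompatible with \emph{efficiency}, the \emph{endowments lower bound}, and the own-peak-only property. \citet{FW25} prove that, in the exchange of indivisible objects, \emph{withdrawal-proofness} is incompatible with the \emph{endowments lower bound}. For a fixed population, the classical impossibilities are those of \citet{Hurwicz72} on misreporting preferences and \citet{Postlewaite79} on withholding endowments. In claims problems, immunity to merging and splitting leads to proportional division \citep{ONeill82,JMS07}. Earlier variable population characterizations of Walrasian allocations, such as those of \citet{Thomson88} and \citet{Dagan95}, combine consistency with replication invariance. Theorems \ref{th:m} and \ref{th:p} assume neither.

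Our proofs borrow three familiar ideas. Theorem \ref{th:w} duplicates an agent, as in the theory of the core \citep{DS63}. Theorems \ref{th:m} and \ref{th:s} use the observation of \citet{Hurwicz72} that the guarantee attached to a false preference may be worth more than the one attached to the true preference. Theorem \ref{th:p} uses very large agents, who play a role similar to that of linear preferences in \citet{Hurwicz79}.

Section \ref{sec:prel} sets up the model and collects three lemmas. Section \ref{sec:walras} recalls the Walrasian rule. Section \ref{sec:manip} contains the four theorems, and Section \ref{sec:final} discusses their scope. The role of the auxiliary axioms is examined in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prel}

\subsection{Model}

There are $\ell\geq 2$ commodities. For $x,y\in\mathbb R^\ell$, we write $x\geqslant y$ if each coordinate of $x-y$ is nonnegative, and $x\gg y$ if each is positive. The zero vector counts as proportional to every bundle. Given a preference $R$ on $\mathbb R^\ell_+$, its strict part is $P$. Let $\mathcal R$ be the class of \textbf{smooth preferences}, those with a continuous representation $u:\mathbb R^\ell_+\to\mathbb R_+$ such that $u(0)=0$ and:
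\begin{enumerate}[(a)]
\item if $x\neq y$ and $u(y)\geq u(x)>0$, then $u(\lambda x+(1-\lambda)y)>u(x)$ for each $\lambda\in(0,1)$;
\item on $\mathbb R^\ell_{++}$, $u$ is twice continuously differentiable, $\nabla u\gg0$, and the Hessian of $u$ is negative definite on the hyperplane orthogonal to $\nabla u$.
\end{enumerate}
Such a function is quasi-concave, nondecreasing, and positive on $\mathbb R^\ell_{++}$. By (a), adding a nonzero bundle to a bundle of positive utility raises utility strictly. For $w\gg0$, the \textbf{supporting price} at $w$ is $\pi_R(w)=\nabla u(w)/(\nabla u(w)\cdot w)$. It satisfies $\pi_R(w)\cdot w=1$ and
\begin{equation}\label{support}
\pi_R(w)\cdot x>1 \quad\text{whenever } x\,R\,w \text{ and } x\neq w.
\end{equation}

Let $\mathcal H\subset\mathcal R$ be the class of \textbf{homothetic preferences}. For these, $u$ can be (and always is) chosen homogeneous of degree one and, for each $p\gg0$, the unique maximizer $d_R(p)$ of $u$ on $\{x\in\mathbb R^\ell_+:p\cdot x\leq1\}$ is strictly positive. Put $v_R(p)=u(d_R(p))$. All Cobb--Douglas and CES preferences with positive weights belong to $\mathcal H$.

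A \textbf{domain} is a nonempty set $\mathcal D\subseteq\mathcal R$. An \textbf{economy} $e=(R,\omega)$ consists of a nonempty finite set of agents $N\subset\mathbb N$, a profile $R\in\mathcal D^N$, and an endowment $\omega_i\gg0$ for each $i\in N$. We write $\mathcal E^N$ for the set of economies with agent set $N$, and $\Omega=\sum_{i\in N}\omega_i$ for the aggregate endowment. An \textbf{allocation} of $\Omega$ is a list of bundles $x_i\in\mathbb R^\ell_+$ that add up to $\Omega$. A \textbf{rule} $\varphi$ on $\mathcal D$ selects an allocation $\varphi(e)$ for each economy $e$.

\subsection{Basic properties}

\property{Endowments lower bound}{For each $e=(R,\omega)\in\mathcal E^N$ and each $i\in N$, $\varphi_i(e)\,R_i\,\omega_i$.}

\property{Efficiency}{For each $e\in\mathcal E^N$, no allocation is at least as good as $\varphi(e)$ for all agents and better for some.}

\property{Own-endowment continuity}{For each $N$, each $i\in N$, each $R\in\mathcal D^N$, and each $\omega_{-i}$, the bundle $\varphi_i(R,\omega_i,\omega_{-i})$ is a continuous function of $\omega_i$.}

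\noindent Since endowments are strictly positive, the \emph{endowments lower bound} gives each agent positive utility. Continuity is used only in Subsection \ref{sec:pre}.

The first lemma lists elementary facts about homothetic preferences.

\begin{lemma}\label{lem:hom}
Let $R\in\mathcal H$ be represented by $u$, and let $p\gg0$ and $\Omega\gg0$.
\begin{enumerate}[(i)]
\item $u(x+y)\geq u(x)+u(y)$. The inequality is strict if $u(x+y)>0$ and $x,y$ are not proportional.
\item $u(x)\leq v_R(p)\,p\cdot x$, with equality if and only if $x$ is proportional to $d_R(p)$. Moreover, $\pi_R(d_R(p))=p$.
\item If $u(\Omega)=1$ and $p=\pi_R(\Omega)$, then $\nabla u(\Omega)=p$, $d_R(p)=\Omega$, and $v_R(p)=1$.
\item If $R'\in\mathcal R\setminus\{R\}$, then $\pi_{R'}(w)\neq\pi_R(w)$ for some $w\gg0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $u(x)$ and $u(y)$ are positive, (i) follows from (a) applied to $x/u(x)$ and $y/u(y)$. Otherwise it follows from monotonicity. Part (ii) follows from homogeneity and the first-order conditions at $d_R(p)$. Part (iii) follows from Euler's identity and \eqref{support}.

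For (iv), suppose that $\pi_{R'}=\pi_R$, and let $u'$ represent $R'$. Each level set of $u$ in $\mathbb R^\ell_{++}$ is a connected smooth hypersurface, and $\nabla u'$ is normal to it, so $u'$ is constant on it. Fix $w\gg0$ with $u(w)=1$. Then $u'(x)=u'(u(x)w)$ for each $x\gg0$ and, by continuity, for each $x\geqslant0$. As $t\mapsto u'(tw)$ is strictly increasing, $R'=R$.
\end{proof}

A bundle $y$ \textbf{blocks $\boldsymbol x$ for $\boldsymbol{\{i,j\}}$} if there are bundles $y_i,y_j$ with $y_i+y_j=y$, $y_i\,P_i\,x_i$, and $y_j\,P_j\,x_j$. If $y$ blocks, so does any $y'\geqslant y$.

\begin{lemma}\label{lem:block}
Fix $R_i,R_j\in\mathcal R$. The set of triples $(x_i,x_j,y)$ such that $y$ does not block $x$ for $\{i,j\}$ is closed. For each triple in this set:
\begin{enumerate}[(i)]
\item if $R_i=R_j\in\mathcal H$ is represented by $u$, then $u(x_i)+u(x_j)\geq u(y)$;
\item if $x_j=0$ and $y\gg0$, then $x_i\,R_i\,y$;
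\item if $x_i$ and $x_j$ have positive utility, no division of $y$ is at least as good as $x$ for both agents and better for one.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a blocking division of $y$, and divide nearby bundles in the same proportions, commodity by commodity. By continuity of preferences, blocking is an open condition. If (i) fails, a division $(\lambda y,(1-\lambda)y)$ blocks for a suitable $\lambda$. If (ii) fails, it blocks for $\lambda$ close to one. If (iii) fails, move a small fraction of the bundle of the agent who gains to the other agent.
\end{proof}

The next lemma describes economies in which agent 1 owns almost everything.

\begin{lemma}\label{lem:small}
Fix $\Omega\gg0$, $c\gg0$, a set of agents $N\ni1$, and $R\in\mathcal R^N$. Let $p=\pi_{R_1}(\Omega)$. For each $\varepsilon$ in a positive sequence tending to zero, let $x^\varepsilon$ be an allocation of $\Omega$ with $x_1^\varepsilon\,R_1\,(\Omega-\varepsilon c)$. Then $(x^\varepsilon_k/\varepsilon)_{k\neq1}$ is bounded, and each of its limit points $(y_k)_{k\neq1}$ satisfies:
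\begin{enumerate}[(i)]
\item $p\cdot\sum_{k\neq1}y_k\leq p\cdot c$;
\item if each $x^\varepsilon$ is efficient and $R_k\in\mathcal H$, then $y_k$ is proportional to $d_{R_k}(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s^\varepsilon=\Omega-x_1^\varepsilon\geqslant0$. By continuity and monotonicity, $s^\varepsilon\to0$. Differentiability of $u_1$ at $\Omega$ gives $p\cdot s^\varepsilon+o(|s^\varepsilon|)\leq\varepsilon\,p\cdot c+o(\varepsilon)$. As $p\gg0$, it follows that $|s^\varepsilon|=O(\varepsilon)$, and (i) holds.

If (ii) fails, Lemma \ref{lem:hom}(ii) provides a bundle $y'$ with $u_k(y')>u_k(y_k)$ and $p\cdot y'<p\cdot y_k$. Give $\varepsilon y'$ to agent $k$ and $x_1^\varepsilon+x_k^\varepsilon-\varepsilon y'$ to agent 1. For small $\varepsilon$ in the relevant subsequence, agent $k$ gains by homogeneity and agent 1 gains by differentiability at $\Omega$. This contradicts efficiency.
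\end{proof}

\section{The Walrasian rule}\label{sec:walras}

An allocation $x$ is \textbf{Walrasian} for $e=(R,\omega)$ if there is a price vector $p$ such that each $x_i$ maximizes $R_i$ on $\{y\in\mathbb R_+^\ell:p\cdot y\leq p\cdot\omega_i\}$. With continuous, convex, monotone preferences and strictly positive endowments, Walrasian allocations exist, and their graph, as a correspondence of the endowments, is closed \citep[see][Chapter 17]{MWG95}. In our model $p\gg0$, and each agent has only one maximizer. If each economy on $\mathcal D$ has exactly one Walrasian allocation, we say that $\mathcal D$ has \textbf{unique equilibria}. The \textbf{Walrasian rule} $W$ is then the rule that selects this allocation. It is \emph{efficient}, meets the \emph{endowments lower bound}, and is \emph{own-endowment continuous} because its graph is closed.

Suppose that all agents have the same preference $R\in\mathcal H$. All demands are then proportional to $d_R(p)$, which in equilibrium is proportional to $\Omega$. By Lemma \ref{lem:hom}(ii), the only Walrasian allocation is
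\begin{equation}\label{gorman}
W_i(e)=\big(\pi_R(\Omega)\cdot\omega_i\big)\,\Omega .
\end{equation}
This is the representative consumer case of \citet{Gorman53}. The Cobb--Douglas domain also has unique equilibria, by gross substitutability \citep[Proposition 17.F.3]{MWG95}. The CES domain does not, as a known example shows \citep[see][]{Kehoe91}.

\begin{example}\label{ex:mult}\rm
Let $\ell=2$, $\omega_1=(12,1)$, $\omega_2=(1,12)$, and
$$u_1(\alpha,\beta)=(1024\alpha^{-4}+\beta^{-4})^{-1/4},\qquad u_2(\alpha,\beta)=(\alpha^{-4}+1024\beta^{-4})^{-1/4}.$$
At prices $(1,t^5)$, the excess demand for the second commodity is
$$\frac{12+t^5}{4t+t^5}+\frac{1+12t^5}{t/4+t^5}-13 .$$
It is zero at $t=1$, positive at $t=6/5$, and negative at $t=2$. Agent 1 consumes the commodities in the ratio $4t$, so there are several Walrasian allocations. For $\ell>2$, replace the second commodity by $\ell-1$ copies with the same endowments, dividing its utility weight and its price equally among them.\hfill$\Diamond$
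\end{example}

\section{Variable population manipulations}\label{sec:manip}

For withdrawal and merging, we count a manipulation as successful only if both partners gain strictly. For splitting and pre-delivery, we require the modified endowments to be strictly positive. These conventions make the properties weaker, and hence the impossibilities stronger. Each property is inherited when a rule is restricted to a smaller domain. Therefore, each impossibility extends to every larger class of economies, including that of all economies with continuous, monotone, convex preferences and nonnegative endowments.

\subsection{Withdrawal-proofness}

\property{Withdrawal-proofness}{For each $e=(R,\omega)\in\mathcal E^N$ and all distinct $i,j\in N$, the bundle $\varphi_i(e_{-j})+\omega_j$ does not block $\varphi(e)$ for $\{i,j\}$, where $e_{-j}$ is $e$ without agent $j$.}

We begin with a special case that needs only three agents and one preference. The idea is to duplicate the agent who does better in a bilateral trade.

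\begin{example}\label{ex:cd}\rm
Let $\ell=2$, let every agent have utility $u(\alpha,\beta)=\sqrt{\alpha\beta}$, and suppose that $\varphi$ is \emph{withdrawal-proof}. In a two-agent economy, a withdrawal leaves the pair with $\Omega$. By Lemmas \ref{lem:block}(i) and \ref{lem:hom}(i), both assignments are therefore proportional to $\Omega$.

First, two agents with the same endowment $c$ keep it. To see this, let $i,j,k$ each own $c$, let $U_i,U_j,U_k$ be their utilities, and let $V_i,V_k$ be the utilities when $j$ is absent. Then $U_i+U_j\geq V_i+u(c)$ and $U_k+U_j\geq V_k+u(c)$. Since $V_i+V_k=2u(c)$ and $U_i+U_j+U_k\leq3u(c)$, we get $U_j\geq u(c)$. The same holds for $i$ and $k$, so all three utilities equal $u(c)$. Hence $V_i=V_k=u(c)$, and both agents keep $c$.

Next, let $\omega_1=(3,1)$ and $\omega_2=(1,3)$. One of the two agents receives at least $(2,2)$. The two cases are symmetric, so let it be agent 2. Add agent 3 with $\omega_3=(1,3)$, and let $U_1,U_2,U_3$ be the utilities in the new economy. If agent 1 withdraws, the other two keep their endowments, so $U_1+U_2\geq4$ and $U_1+U_3\geq4$. If agent 3 withdraws, she and agent 2 control at least $(3,5)$, so $U_2+U_3\geq\sqrt{15}$. Thus
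$$8+\sqrt{15}\leq2(U_1+U_2+U_3)\leq 2u(5,7)=2\sqrt{35}.$$
But $8+\sqrt{15}>11.87$ and $2\sqrt{35}<11.84$.\hfill$\Diamond$
\end{example}

The same obstruction is present near every strictly positive bundle, for every smooth preference.

\begin{theorem}\label{th:w}
On no domain $\mathcal D\subseteq\mathcal R$ is there a withdrawal-proof rule.
\end{theorem}
\begin{proof}
Suppose that $\varphi$ is \emph{withdrawal-proof}. Fix $R\in\mathcal D$, represented by $u$, and a bundle $w\gg0$. All agents in this proof have preference $R$. By (b), the matrix $D^2u(w)-K\nabla u(w)\nabla u(w)^{\top}$ is negative definite for large $K$ \citep{Debreu52}. So the representation $f=\exp(-Ku(w))-\exp(-Ku)$ of $R$ satisfies
\begin{equation}\label{taylor}
f(w+z)=p\cdot z-Q(z)+o(|z|^2),
\end{equation}
where $p\gg0$ and $Q$ is a positive definite quadratic form. As $\ell\geq2$, there is $g\in\mathbb R^\ell$ with $p\cdot g=0$ and $Q(g)=1$.

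A \emph{pattern} $\sigma$ consists of a nonempty set $N\subseteq\{1,2,3\}$ and a sign $\sigma_i\in\{-1,1\}$ for each $i\in N$. For small $h>0$, let $e(\sigma,h)$ be the economy in which each $i\in N$ owns $\omega_i=w+\sigma_ihg$.

\claim{Claim 1: for each small $h$, there are bundles $\psi^h_i(\sigma)$ such that, for each pattern $\sigma$,}
\begin{enumerate}[(P1)]
\item $\sum_{i\in N}\psi^h_i(\sigma)\leqslant\sum_{i\in N}\omega_i$;
\item $\psi^h_i(\sigma)\,R\,\omega_i$ for each $i\in N$;
\item $\psi^h_i(\sigma_{-j})+\omega_j$ does not block $\psi^h(\sigma)$ for $\{i,j\}$, for all distinct $i,j\in N$.
\end{enumerate}
Let $e^m(\sigma,h)$ be $e(\sigma,h)$ with additional agents $4,\dots,m+3$, each owning $w/m^2$. There are finitely many patterns, so along a subsequence of values of $m$ all the bundles $\varphi_i(e^m(\sigma,h))$ with $i\in N$ converge. Call the limits $\psi^h_i(\sigma)$. The additional agents own $w/m$ in total, which gives (P1). \emph{Withdrawal-proofness} and closedness in Lemma \ref{lem:block} give (P3).

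Since the aggregate endowment is bounded, we can choose for each $m$ an additional agent $k_m$ so that the assignment of $k_m$ tends to zero. If $i\in N$ withdraws, then $i$ and $k_m$ control at least $\omega_i$. So $\omega_i$ does not block their assignments. Passing to the limit and using Lemma \ref{lem:block}(ii), we obtain (P2). This proves the claim.

By \eqref{support}, if all agents have the same endowment, the only bundles satisfying (P1) and (P2) are the endowments themselves. This applies, in particular, to patterns with one agent.

\claim{Claim 2: as $h\to0$, the vectors $z_i=\psi^h_i(\sigma)-w$ satisfy $|z_i|=O(h)$ and $p\cdot z_i=O(h^2)$.}
Each limit point of the bounded family $\psi^h(\sigma)$ satisfies (P1) and (P2) with common endowment $w$. Hence $z_i\to0$. By \eqref{taylor} and (P2), there is $\kappa>0$ such that, for small $h$,
$$p\cdot z_i-\kappa|z_i|^2\geq f(w+z_i)\geq f(w+\sigma_ihg)\geq-2h^2 .$$
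By (P1), $\sum_{i\in N}p\cdot z_i\leq0$. Therefore $\kappa\sum_{i\in N}|z_i|^2\leq6h^2$ and $-2h^2\leq p\cdot z_i\leq4h^2$. This proves the claim.

Choose a sequence $h\to0$ along which, for all patterns and agents, $z_i/h\to\xi_i(\sigma)$ and $p\cdot z_i/h^2\to\tau_i(\sigma)$. Then $p\cdot\xi_i(\sigma)=0$ and
$$U_i(\sigma)\equiv\lim f(\psi_i^h(\sigma))/h^2=\tau_i(\sigma)-Q(\xi_i(\sigma)).$$
From (P1) we get
\begin{equation}\label{limitfeas}
\sum_{i\in N}\tau_i(\sigma)\leq0\qquad\text{and}\qquad\sum_{i\in N}\xi_i(\sigma)=\sum_{i\in N}\sigma_i\,g.
\end{equation}
In the second relation, (P1) gives $\leqslant$, and equality follows because both sides are orthogonal to $p\gg0$.

\claim{Claim 3: for each pattern $\sigma$ and all distinct $i,j\in N$,}
\begin{equation}\label{pair}
U_i(\sigma)+U_j(\sigma)\geq\tau_i(\sigma_{-j})-\tfrac12\,Q\big(\xi_i(\sigma_{-j})+\sigma_jg\big).
\end{equation}
Let $L$ be the right-hand side, and write $\psi^h_i(\sigma_{-j})+\omega_j=2w+z$. Given $t\in\mathbb R$, divide this bundle into $w+z/2\pm th^2w/(p\cdot w)$. By \eqref{taylor}, the values of $f/h^2$ at the two parts converge to $L/2\pm t$. If \eqref{pair} failed, a suitable $t$ would make both agents better off for small $h$, contradicting (P3). This proves the claim.

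Consider the pattern $\sigma^\circ=(1,-1)$ on $\{1,2\}$. An agent who is alone keeps her endowment, so \eqref{pair} gives $U_1(\sigma^\circ)+U_2(\sigma^\circ)\geq0$. By \eqref{limitfeas} and positive definiteness, $\xi_1(\sigma^\circ)=\xi_2(\sigma^\circ)=0$ and $\tau_1(\sigma^\circ)+\tau_2(\sigma^\circ)=0$. Exchanging the roles of the two agents and replacing $g$ by $-g$ if necessary, assume that $\tau_2(\sigma^\circ)\geq0$.

Finally, consider $\sigma=(1,-1,-1)$ on $\{1,2,3\}$. Without agent 1, the other two keep their endowments. Without agent 3, the pattern is $\sigma^\circ$. So \eqref{pair} gives
$$U_1(\sigma)+U_2(\sigma)\geq0,\qquad U_1(\sigma)+U_3(\sigma)\geq0,\qquad U_2(\sigma)+U_3(\sigma)\geq-\tfrac12 ,$$
and hence $\sum_iU_i(\sigma)\geq-\frac14$. However, by \eqref{limitfeas} and convexity of $Q$,
$$\sum_iU_i(\sigma)\leq-\sum_iQ(\xi_i(\sigma))\leq-3\,Q(-g/3)=-\tfrac13 .$$
This is a contradiction.
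\end{proof}

\subsection{Endowments-merging-proofness}

We say that $j$ \emph{merges into} $i$ when $j$ leaves the economy and the endowment of $i$ becomes $\omega_i+\omega_j$.

\property{Endowments-merging-proofness}{For each $e\in\mathcal E^N$ and all distinct $i,j\in N$, the bundle $\varphi_i(e')$ does not block $\varphi(e)$ for $\{i,j\}$, where $e'$ is the economy that results when $j$ merges into $i$.}

In a two-agent economy, a merger leaves the pair with $\Omega$. By Lemma \ref{lem:block}(iii), a rule that has this property and meets the \emph{endowments lower bound} selects efficient allocations in two-agent economies.\footnote{This is our only use of one-agent economies in this subsection. If they are excluded from the model, Lemma \ref{lem:common} and Theorem \ref{th:m} hold for \emph{efficient} rules.} We first determine such a rule when there is a representative consumer.

\begin{lemma}\label{lem:common}
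Let $\varphi$ be endowments-merging-proof and meet the endowments lower bound. If all agents in $e$ have the same preference $R\in\mathcal H$, then $\varphi(e)$ is given by \eqref{gorman}.
\end{lemma}
\begin{proof}
Fix $\Omega$, normalize $u(\Omega)=1$, and let $p=\pi_R(\Omega)$. By Lemma \ref{lem:hom}, $u(x)\leq p\cdot x$, with equality only for multiples of $\Omega$. So utilities add up to at most one, and it suffices to prove that each agent $i$ obtains utility $p\cdot\omega_i$. This is trivial with one agent.

For distinct $i,k$ and $0\ll a\ll\Omega$, let $F_{ik}(a)$ be the utility of $i$ in the two-agent economy in which $i$ owns $a$ and $k$ owns $\Omega-a$. By efficiency in this economy,
\begin{equation}\label{dual}
F_{ik}(a)+F_{ki}(\Omega-a)=1 .
\end{equation}
Let $i,j,k$ own strictly positive bundles $a$, $b$, and $\Omega-a-b$, and let $U_i,U_j,U_k$ be their utilities. Merging $j$ into $k$ and using Lemma \ref{lem:block}(i) and \eqref{dual}, we get $U_j+U_k\geq1-F_{ik}(a)$. Hence $U_i\leq F_{ik}(a)$. Likewise, $U_j\leq F_{jk}(b)$. Merging $j$ into $i$ gives $U_i+U_j\geq F_{ik}(a+b)$. Therefore
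$$F_{ik}(a+b)\leq F_{ik}(a)+F_{jk}(b).$$
Iterating, and then using \eqref{dual} and the \emph{endowments lower bound} for $k$, we obtain for each positive integer $m$
$$F_{ik}(a)\leq F_{ik}(a/m)+(m-1)F_{jk}(a/m)\leq m\,[1-u(\Omega-a/m)].$$
As $m\to\infty$, the right-hand side tends to $p\cdot a$. The same argument gives $F_{ki}(\Omega-a)\leq p\cdot(\Omega-a)$. By \eqref{dual}, $F_{ik}(a)=p\cdot a$.

Now let $|N|\geq3$, and assume the result for $|N|-1$ agents. Put $t_i=u(\varphi_i(e))-p\cdot\omega_i$. By Lemma \ref{lem:block}(i), $t_i+t_j\geq0$ for each pair. Since $\sum_{i\in N}t_i\leq0$, all these inequalities are equalities. As $|N|\geq3$, each $t_i$ is zero.
\end{proof}

\begin{theorem}\label{th:m}
Let $\mathcal D\subseteq\mathcal R$ contain a homothetic preference. There is an endowments-merging-proof rule on $\mathcal D$ that meets the endowments lower bound if and only if $\mathcal D$ is a singleton. In that case, the Walrasian rule is the only such rule.
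\end{theorem}
\begin{proof}
($\Longleftarrow$) Let $\mathcal D$ be a singleton. By \eqref{gorman}, after $j$ merges into $i$ the pair controls $W_i(e)+W_j(e)$. By \emph{efficiency}, no division of this bundle benefits one partner without hurting the other. So $W$ has both properties. Uniqueness is Lemma \ref{lem:common}.

\noindent($\Longrightarrow$) Let $\varphi$ have both properties, and suppose that $\mathcal D$ contains distinct preferences $A\in\mathcal R$ and $B\in\mathcal H$. By Lemma \ref{lem:hom}(iv), there is $\Omega\gg0$ at which $p=\pi_A(\Omega)$ and $q=\pi_B(\Omega)$ differ. Since $p\cdot\Omega=q\cdot\Omega=1$, adding a small multiple of $p-q$ to $\Omega$ gives a bundle $a\gg0$ with
\begin{equation}\label{pq}
p\cdot a>q\cdot a .
\end{equation}
Below, agent 1 has preference $A$, agents 2 and 3 have preference $B$, and the aggregate endowment is always $\Omega$. For small $\varepsilon>0$, let $e^\varepsilon\in\mathcal E^{\{1,2\}}$ have endowments $(\Omega-\varepsilon a,\varepsilon a)$. By Lemma \ref{lem:small}, $\varphi_2(e^\varepsilon)/\varepsilon$ converges to some $y$ along a sequence $\varepsilon\to0$. The following two claims contradict \eqref{pq}.

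\claim{Claim 1: $p\cdot y\geq p\cdot a$.}
Choose $b\gg0$ such that $a+b$ is proportional to $d_B(p)$. Let $\widetilde e^{\,\varepsilon}\in\mathcal E^{\{1,3\}}$ have endowments $(\Omega-\varepsilon b,\varepsilon b)$, and let $\widehat e^{\,\varepsilon}\in\mathcal E^{\{1,2,3\}}$ have endowments $(\Omega-\varepsilon a-\varepsilon b,\varepsilon a,\varepsilon b)$. By Lemma \ref{lem:small}, along a subsequence,
$$\varphi_3(\widetilde e^{\,\varepsilon})/\varepsilon\to\widetilde y,\qquad \varphi_2(\widehat e^{\,\varepsilon})/\varepsilon\to\widehat y_2,\qquad \varphi_3(\widehat e^{\,\varepsilon})/\varepsilon\to\widehat y_3,$$
and $p\cdot\widetilde y\leq p\cdot b$.

If 3 merges into 1 in $\widehat e^{\,\varepsilon}$, the result is $e^\varepsilon$, and the pair controls $\Omega-\varepsilon y+o(\varepsilon)$. Suppose that $p\cdot\widehat y_2>p\cdot y$, and take $0<\eta<p\cdot(\widehat y_2-y)$. Give agent 3 the bundle $\varphi_3(\widehat e^{\,\varepsilon})+\varepsilon\eta\Omega$, which she prefers to her assignment. Agent 1 is left with $\Omega-\varepsilon(y+\widehat y_3+\eta\Omega)+o(\varepsilon)$. For small $\varepsilon$, she prefers this to her assignment $\Omega-\varepsilon(\widehat y_2+\widehat y_3)+o(\varepsilon)$. This contradicts \emph{endowments-merging-proofness}. Hence $p\cdot\widehat y_2\leq p\cdot y$. Merging 2 into 1 gives, in the same way, $p\cdot\widehat y_3\leq p\cdot\widetilde y\leq p\cdot b$.

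If 3 merges into 2, the \emph{endowments lower bound} guarantees agent 2 the utility $\varepsilon u_B(a+b)$. By Lemmas \ref{lem:hom}(ii) and \ref{lem:block}(i),
$$v_B(p)\,p\cdot(\widehat y_2+\widehat y_3)\geq u_B(\widehat y_2)+u_B(\widehat y_3)\geq u_B(a+b)=v_B(p)\,p\cdot(a+b).$$
Thus $p\cdot y+p\cdot b\geq p\cdot(a+b)$. This proves the claim.

\claim{Claim 2: $p\cdot y\leq q\cdot a$.}
Fix $\varepsilon$. For $\delta\in(0,1)$, consider the economy in $\mathcal E^{\{1,2,3\}}$ with endowments
$$\big(\Omega-\varepsilon a,\ (1-\delta)\varepsilon a,\ \delta\varepsilon a\big).$$
Let $x$ be a limit point, as $\delta\to0$, of the allocations that $\varphi$ selects for these economies. By the \emph{endowments lower bound}, $x_1$ and $x_2$ have positive utility. We examine three mergers, each time passing to the limit by Lemma \ref{lem:block}.

If 2 merges into 1, the assignment of agent 1 tends to $\Omega$, by the \emph{endowments lower bound}. So $\Omega$ does not block $x$ for $\{1,2\}$. Hence $x_3=0$, since otherwise agents 1 and 2 would both gain by sharing $x_3$.

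If 1 merges into 3, both remaining agents have preference $B$. By Lemma \ref{lem:common}, the assignment of agent 3 tends to $(1-\varepsilon\,q\cdot a)\Omega$. By Lemma \ref{lem:block}(ii), $u_A(x_1)\geq u_A((1-\varepsilon\,q\cdot a)\Omega)$.

If 3 merges into 2, the result is $e^\varepsilon$. By Lemma \ref{lem:block}(i), $u_B(x_2)\geq u_B(\varphi_2(e^\varepsilon))$. Since $x_1+x_2=\Omega$ and $\varphi(e^\varepsilon)$ is efficient, $u_A(\varphi_1(e^\varepsilon))\geq u_A(x_1)$.

Thus agent 1 finds $\varphi_1(e^\varepsilon)$ at least as good as $\Omega-\varepsilon(q\cdot a)\Omega$. The claim follows from Lemma \ref{lem:small}(i) with $c=(q\cdot a)\Omega$.
\end{proof}

\subsection{Endowments-splitting-proofness}

\property{Endowments-splitting-proofness}{For each $e=(R,\omega)\in\mathcal E^N$, each $i\in N$, each $j\notin N$, each $R_j\in\mathcal D$, and all $\omega_i',\omega_j'\gg0$ with $\omega_i'+\omega_j'=\omega_i$, we have $\varphi_i(e)\,R_i\,[\varphi_i(e')+\varphi_j(e')]$. Here $e'$ is obtained from $e$ by replacing $\omega_i$ with $\omega_i'$ and adding agent $j$ with characteristics $(R_j,\omega_j')$.}

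The proof of the next theorem compares what a large agent can secure by one split with what a small agent can secure by two successive splits.

\begin{theorem}\label{th:s}
Let $\mathcal D\subseteq\mathcal H$. There is an efficient and endowments-splitting-proof rule on $\mathcal D$ that meets the endowments lower bound if and only if $\mathcal D$ is a singleton.
\end{theorem}
\begin{proof}
($\Longleftarrow$) By \eqref{gorman}, under $W$ the host and her guest together receive exactly the host's original assignment.

\noindent($\Longrightarrow$) Let $\varphi$ have the three properties, and suppose that $A,B\in\mathcal D$ are distinct. By Lemma \ref{lem:hom}(iv), there is $\Omega\gg0$ at which $p=\pi_A(\Omega)$ and $q=\pi_B(\Omega)$ differ. Normalize $u_A(\Omega)=u_B(\Omega)=1$. Exchanging the names of the two preferences if necessary, assume that
\begin{equation}\label{wlog}
v\equiv v_A(q)\geq v_B(p).
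\end{equation}
Let $a=d_A(q)$, so that $a\gg0$, $q\cdot a=1$, and $u_A(a)=v$. For small $\varepsilon>0$, let $e^\varepsilon$ be the economy in which agent 1 has characteristics $(A,\Omega-\varepsilon a)$ and agent 2 has characteristics $(B,\varepsilon a)$. By Lemma \ref{lem:small}, $\varphi_2(e^\varepsilon)/\varepsilon$ converges to some $y$ along a sequence $\varepsilon\to0$. The following two claims contradict \eqref{wlog}.

\claim{Claim 1: $u_B(y)\leq v_B(p)$.}
Let agent 1 pass a fraction $1-\delta$ of her endowment to a guest, agent 3, with preference $B$. Let $x$ be the resulting allocation. By \emph{efficiency} and Lemma \ref{lem:hom}(i), $x_2$ and $x_3$ are proportional. So $x_3=\lambda(\Omega-x_1)$ for some $\lambda\in[0,1]$, and $x_1+x_3\geqslant\lambda\Omega$. By the \emph{endowments lower bound},
$$\lambda\geq\lambda\,u_B(\Omega-x_1)=u_B(x_3)\geq(1-\delta)\,u_B(\Omega-\varepsilon a).$$
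By \emph{endowments-splitting-proofness}, $u_A(\varphi_1(e^\varepsilon))\geq u_A(x_1+x_3)\geq\lambda$. Letting $\delta\to0$ and using Lemma \ref{lem:hom}, we obtain
$$p\cdot\varphi_1(e^\varepsilon)\geq u_A(\varphi_1(e^\varepsilon))\geq u_B(\Omega-\varepsilon a)=1-\varepsilon+o(\varepsilon).$$
Hence $p\cdot y\leq1$, and so $u_B(y)\leq v_B(p)$. This proves the claim.

\claim{Claim 2: $u_B(y)>v$.}
Starting from $e^\varepsilon$, let agent 2 pass $\varepsilon a/2$ to a guest, agent 3, who now has preference $A$. Call this economy $\widetilde e^{\,\varepsilon}$. Starting from $\widetilde e^{\,\varepsilon}$, let agent 2 pass $(1-\varepsilon)\varepsilon a/2$ to another guest, agent 4, also with preference $A$. Call this economy $\widehat e^{\,\varepsilon}$. By Lemma \ref{lem:small}, along a subsequence, $\varphi_k(\widetilde e^{\,\varepsilon})/\varepsilon\to\widetilde y_k$ for $k=2,3$ and $\varphi_k(\widehat e^{\,\varepsilon})/\varepsilon\to\widehat y_k$ for $k=2,3,4$.

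By Lemma \ref{lem:small}(ii), $\widetilde y_3$ and $\widehat y_4$ are multiples of $d_A(p)=\Omega$. The functions $u_A$ and $u_B$ agree on such multiples. So the \emph{endowments lower bound} gives $u_B(\widetilde y_3)\geq v/2$ and $u_B(\widehat y_4)\geq v/2$. By \emph{endowments-splitting-proofness} at $\widetilde e^{\,\varepsilon}$,
$$u_B(\widetilde y_2)\geq u_B(\widehat y_2+\widehat y_4)\geq v/2 .$$
By Lemma \ref{lem:small}(ii) again, $\widetilde y_2$ is a positive multiple of $d_B(p)$. This bundle is not proportional to $\Omega$. Otherwise, Lemma \ref{lem:hom}(ii) would make $p$ and $q$ proportional, and hence equal. So $\widetilde y_2$ and $\widetilde y_3$ are not proportional. By \emph{endowments-splitting-proofness} at $e^\varepsilon$ and Lemma \ref{lem:hom}(i),
$$u_B(y)\geq u_B(\widetilde y_2+\widetilde y_3)>u_B(\widetilde y_2)+u_B(\widetilde y_3)\geq v .$$
This proves the claim and the theorem.
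\end{proof}

\subsection{Pre-delivery-proofness}\label{sec:pre}

We say that $i$ \emph{pre-delivers to} $j$ at $e$ when $j$ leaves and the endowment of $i$ becomes $\omega_i+\omega_j-\varphi_j(e)$.

\property{Pre-delivery-proofness}{For each $e=(R,\omega)\in\mathcal E^N$ and all distinct $i,j\in N$ with $\omega_i+\omega_j-\varphi_j(e)\gg0$, we have $\varphi_i(e)\,R_i\,\varphi_i(e')$, where $e'$ is the economy that results when $i$ pre-delivers to $j$.}

The sufficiency part of the next theorem is due to \citet{Thomson14}. For necessity, we add very large ``dealers'' to an economy, willing to trade at given Walrasian prices. When the dealers outnumber the other agents, the rule must, in the limit, make everybody trade at those prices. We then remove the dealers one by one.

\begin{theorem}\label{th:p}
Let $\mathcal D\subseteq\mathcal R$ contain a homothetic preference. There is an efficient, own-endowment continuous, and pre-delivery-proof rule on $\mathcal D$ that meets the endowments lower bound if and only if $\mathcal D$ has unique equilibria. In that case, the Walrasian rule is the only such rule.
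\end{theorem}
\begin{proof}
($\Longleftarrow$) Under $W$, the net trade of $j$ has value zero at the equilibrium prices. After a pre-delivery to $j$, the remaining agents have the same budgets at those prices, and their original assignments clear the markets. By uniqueness, their assignments do not change. The other properties were noted in Section \ref{sec:walras}.

\noindent($\Longrightarrow$) Let $\varphi$ have the four properties. Take $e=(R,\omega)\in\mathcal E^N$ and any Walrasian allocation $x^*$ for $e$, with prices $p$. We show that $\varphi(e)=x^*$. This yields both uniqueness statements.

Pick $B\in\mathcal D\cap\mathcal H$, put $w=d_B(p)\gg0$, and normalize $u_B(w)=1$. By Lemma \ref{lem:hom}, $\nabla u_B(w)=p$, $p\cdot w=1$, and $u_B(x)\leq p\cdot x$ for each $x$. By homogeneity, as $T\to\infty$,
\begin{equation}\label{dealer}
u_B(Tw+b)=T+p\cdot b+o(1),\quad\text{uniformly over bounded sets of vectors } b.
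\end{equation}

Let $M$ be a nonempty finite set of agents disjoint from $N$. A \emph{dealer sequence} for $M$ is a sequence of economies $e^T\in\mathcal E^{N\cup M}$, indexed by numbers $T\to\infty$, with two features. The agents in $N$ have the same characteristics as in $e$. Each dealer $k\in M$ has preference $B$ and endowment $Tw+b_k^T$, where $b_k^T$ is bounded. Let $z_j^T$ be the net trade that $\varphi$ assigns to $j\in N\cup M$ at $e^T$, that is, her assignment minus her endowment.

\claim{Claim 1: in each dealer sequence, net trades are bounded.}
For each dealer $k$, the \emph{endowments lower bound} and \eqref{dealer} give
$$T+p\cdot b_k^T+p\cdot z_k^T=p\cdot\varphi_k(e^T)\geq u_B(\varphi_k(e^T))\geq T+p\cdot b_k^T+o(1).$$
Hence
\begin{equation}\label{nonneg}
\liminf p\cdot z_k^T\geq0 .
\end{equation}
For $i\in N$, we have $p\cdot z_i^T\geq-p\cdot\omega_i$. Net trades add up to zero, so all their values are bounded. As $p\gg0$, the assignments of the agents in $N$ are bounded. The dealers therefore receive $X^T=|M|Tw+O(1)$ in total. By \emph{efficiency} and Lemma \ref{lem:hom}(i), $\varphi_k(e^T)=\lambda^T_kX^T$ for some $\lambda_k^T\in[0,1]$. Since $p\cdot\varphi_k(e^T)=T+O(1)$, we have $\lambda_k^T=1/|M|+O(1/T)$. Thus $\varphi_k(e^T)=Tw+O(1)$. This proves the claim.

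From now on, we pass to subsequences so that net trades converge. Write $z_j=\lim z_j^T$ and $t_j=p\cdot z_j$. Then $\sum_{j\in N\cup M}t_j=0$.

\claim{Claim 2: $t_k\geq0$ and $t_k+t_i\geq0$ for each $k\in M$ and each $i\in N$.}
The first inequality is \eqref{nonneg}. For large $T$, dealer $k$ can pre-deliver to $i$, which leaves her with endowment $Tw+b_k^T-z_i^T$. By \emph{pre-delivery-proofness} and the \emph{endowments lower bound} in the resulting economy,
$$u_B(Tw+b_k^T+z_k^T)\geq u_B(Tw+b_k^T-z_i^T).$$
The second inequality now follows from \eqref{dealer}. This proves the claim.

Call a dealer sequence \emph{balanced} if $t_j=0$ for each $j\in N\cup M$. A sequence is balanced as soon as $t_k\leq0$ for one dealer $k$. Indeed, by Claim 2 all the numbers $t_j$ are then nonnegative, and they add up to zero.

\claim{Claim 3: there is a balanced dealer sequence with exactly one dealer.}
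Start with $|N|+1$ dealers, each owning $Tw$, and let $\mu=\min_{k\in M}t_k$. By Claim 2,
$$0=\sum_{j\in N\cup M}t_j\geq(|N|+1)\mu-|N|\mu=\mu .$$
So this sequence is balanced.

Now take any balanced sequence with at least two dealers $k$ and $k'$. For large $T$, let $k$ pre-deliver to $k'$. Her endowment becomes $Tw+b_k^T-z_{k'}^T$, so by Claim 1 we obtain a dealer sequence for $M\setminus\{k'\}$. Let $\widetilde t_k$ be the limit value of her net trade in the new sequence. \emph{Pre-delivery-proofness} and \eqref{dealer} give $\widetilde t_k-t_{k'}\leq t_k$. Thus $\widetilde t_k\leq0$, and the new sequence is balanced. Repeating this step proves the claim.

Take the sequence provided by Claim 3, and let $k$ be its dealer. For $i\in N$, the limit bundle $x_i=\omega_i+z_i$ costs $p\cdot\omega_i$. Suppose that $x_i\neq x_i^*$. Then $x_i^*\,P_i\,x_i$, and so $(1-\eta)x_i^*\,P_i\,x_i$ for some $\eta\in(0,1)$. At $e^T$, give $(1-\eta)x_i^*$ to agent $i$ and $\varphi_k(e^T)+\varphi_i(e^T)-(1-\eta)x_i^*$ to the dealer. For large $T$, this is feasible and agent $i$ gains. By \eqref{dealer}, the dealer's utility rises by $\eta\,p\cdot\omega_i+o(1)$. This contradicts \emph{efficiency}. Hence $\varphi_i(e^T)\to x_i^*$ for each $i\in N$. Since $x^*$ is an allocation for $e$, it follows that $z_k^T\to0$.

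For large $T$, each $i\in N$ can therefore pre-deliver to the dealer, and
$$\varphi_i(e^T)\;R_i\;\varphi_i(R,\omega_i-z_k^T,\omega_{-i}).$$
By \emph{own-endowment continuity}, $x_i^*\,R_i\,\varphi_i(e)$ for each $i\in N$. By \emph{efficiency}, each agent is indifferent between the two bundles. As $x_i^*$ is the only maximizer on her budget set, either $\varphi_i(e)=x_i^*$ or $p\cdot\varphi_i(e)>p\cdot\omega_i$. Adding values over $N$ rules out the second possibility. Thus $\varphi(e)=x^*$.
\end{proof}

Combining the theorems with the facts in Section \ref{sec:walras} gives the following.

\begin{corollary}
On the Cobb--Douglas domain, the Walrasian rule is the only efficient, own-endowment continuous, and pre-delivery-proof rule that meets the endowments lower bound.
\end{corollary}

\begin{corollary}
Suppose that the domain contains all CES preferences, and let $\varphi$ be an efficient rule that meets the endowments lower bound. Then $\varphi$ is neither withdrawal-proof, nor endowments-merging-proof, nor endowments-splitting-proof. If it is own-endowment continuous, it is not pre-delivery-proof either.
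\end{corollary}

\section{Final comments}\label{sec:final}

Small populations suffice for the first three impossibilities. Example \ref{ex:cd} and the necessity part of Theorem \ref{th:m} use three potential agents, and the necessity part of Theorem \ref{th:s} uses four. Theorem \ref{th:w} in its full generality, and Theorem \ref{th:p}, use the fact that there are infinitely many potential agents. The proof of Theorem \ref{th:w} applies the rule only to economies with many agents, so requiring a minimum population does not avoid that impossibility.

Our results show that the contrast drawn by \citet{Bonifacio22} is a contrast between the two models. In his model there are \emph{efficient} and \emph{withdrawal-proof} rules that meet the \emph{endowments lower bound}. Single-peaked preferences can be viewed as preferences over two commodities restricted to a budget line with fixed prices. When agents can also choose the terms of trade, \emph{withdrawal-proofness} cannot be met at all.

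Three questions remain. First, Theorems \ref{th:m}--\ref{th:p} do not cover domains without a homothetic preference, such as smooth quasi-linear domains. Nor does Theorem \ref{th:s} cover domains in which exactly one of several preferences is homothetic. Second, our proofs let endowments vary freely, so they do not apply if endowments are required to be proportional, as in some of Thomson's examples. Third, we do not know whether \emph{own-endowment continuity} can be dropped from Theorem \ref{th:p}.

\appendix

\section{The auxiliary axioms in Theorems \ref{th:m}--\ref{th:p}}\label{app}

The next three rules are defined on every domain. They show that neither \emph{efficiency} nor the \emph{endowments lower bound} can be removed from a theorem in which it appears.

\property{No-trade rule}{Each agent keeps her endowment.}

\noindent This rule meets the \emph{endowments lower bound} and is \emph{own-endowment continuous}, \emph{endowments-splitting-proof}, and \emph{pre-delivery-proof}. So \emph{efficiency} is needed in Theorems \ref{th:s} and \ref{th:p}.

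\property{Dictatorial rule}{The agent with the lowest index receives $\Omega$.}

\noindent This rule is \emph{efficient} and \emph{own-endowment continuous}. The dictator cannot gain from a merger or a pre-delivery. A pair that excludes her still receives nothing afterwards, and a pre-delivery to her is never admissible. So the \emph{endowments lower bound} is needed in Theorems \ref{th:m} and \ref{th:p}.

\property{Largest-owner rule}{The agent who owns the most of commodity 1 receives $\Omega$, with ties broken by index.}

\noindent This rule is \emph{efficient}. The winner cannot gain by splitting. If another agent splits, she and her guest each own strictly less of commodity 1 than the winner, and receive nothing. So the \emph{endowments lower bound} is needed in Theorem \ref{th:s}.

Finally, Theorem \ref{th:s} does not single out the Walrasian rule. Let $\mathcal D=\{R\}\subset\mathcal H$. In each economy, normalize $u(\Omega)=1$ and put $p=\pi_R(\Omega)$. If some agent $k$ has $p\cdot\omega_k>1/2$, give $u(\omega_i)\Omega$ to each $i\neq k$ and the remainder to $k$. Otherwise, apply $W$. This rule differs from $W$, is \emph{efficient}, and meets the \emph{endowments lower bound}. It is also \emph{endowments-splitting-proof}. A split never creates such an agent $k$ when there was none. When there is one, the other agents cannot gain from splitting, by Lemma \ref{lem:hom}(i). A split by $k$ herself either leaves her total unchanged or gives her $W_k(e)$, which is no larger.

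\end{document}
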